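# Multitask diffusion with convex co-regularizers over asynchronous networks: a dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multitask diffusion LMS with a quadratic co-regularizer tolerates random link failures when the step-sizes are small. We show that, for filters of length at least two, convergence on all networks characterizes the quadratics among the convex, even, coercive co-regularizers of at most quadratic growth. For every other member of this class and every loss probability $\varepsilon\in(0,1)$, we construct symmetrically weighted networks that converge when no message is lost. When some links lose messages in one direction with probability $\varepsilon$, these networks instead approximate, for small step-sizes, any prescribed differential equation on a compact set. For Lipschitz co-regularizers, the steady-state mean-square deviation from every fixed vector can remain of order one as the step-size vanishes. Block-sparse co-regularizers fail in this way even with white regressors. For the Huber-smoothed $\ell_1$-norm and a common regression covariance, diagonal dominance separates convergence from failure, the critical case excepted.

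## I. Introduction

Diffusion strategies let a network learn from streaming data through exchanges between neighbors [1]. In their multitask form, each cluster of nodes estimates its own parameter vector, and a co-regularizer encourages adjacent clusters to have similar estimates [2]. Building on the single-task theory of [3], Nassif, Richard, Ferrari, and Sayed [4] showed that multitask diffusion with the squared Euclidean co-regularizer remains stable, for small step-sizes, when agents sleep and links fail. They left open the behavior of other co-regularizers, and named those that promote sparsity and block sparsity.

Such co-regularizers have since been studied with symmetric weights and reliable links [5]–[7]. In particular, [7] proves that a proximal strategy has mean-square distance $O(\mu)$ to the regularized optimum, where $\mu$ is the step-size. That result covers convex co-regularizers with bounded subgradients and a regularization strength $O(\sqrt\mu)$. Link failures are handled in [8] by a different, saddle-point algorithm. For single-task diffusion, unbalanced failures reweight the local costs and so displace the limit point [9]. One might expect nothing worse in the multitask case, since every agent descends a strongly convex cost.

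This expectation is false. We consider the subgradient form of the strategy of [4], with filter length at least two. The co-regularizer $f$ is convex, even, coercive, and of at most quadratic growth. We prove the following.

- If $f$ is quadratic, every network converges geometrically to within mean-square distance $O(\mu)$ of a point. Otherwise, arbitrarily rare one-way losses can make a symmetrically designed network approximate any prescribed differential equation on a compact set (Theorem 2).
- For block-sparse co-regularizers, this happens for every common regression covariance. For the $\ell_1$-norm, it happens when an explicit spectral radius of the covariance exceeds one. Below one, the Huber-smoothed $\ell_1$-norm converges on every network (Theorem 3).
- When $f$ is Lipschitz, these failures can persist in steady state, from every initial condition and for all small step-sizes (Theorem 4).

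The negative results are worst-case statements. The networks may be very large, and their clusters use different multiples of $\mu$. Section IV shows loss of convergence with eight nodes and equal step-sizes.

Universality is known for competing species [10], recurrent neural networks [11], learning in games [12], and resistive circuits supplied with amplifiers [13]. Here no amplifier is supplied: each agent is a stable linear filter, and each link is attractive. The main step is to extract amplification from an arbitrary departure of $f$ from a quadratic. We borrow the use of smoothing and finite differences from neural approximation theory [14], [15]. The spectral radius in Theorem 3 is the one in the Chazan–Miranker theorem on chaotic relaxation [16]. The comparison of rare transitions in Theorem 4 is in the spirit of [17].

Section II presents the model, Section III the analysis, and Section IV the example. Technical proofs are collected in the appendices.

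## II. Multitask diffusion LMS with convex co-regularization

We use the following symbols.

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert$ | Euclidean norm |
| $\partial f$ | Subdifferential of $f$ |
| $\mathcal C_q$, $q(k)$ | Cluster $q$, and the index of the cluster of node $k$ |
| $\mathbb E_i$ | Expectation given the iterates up to time $i$ |
| $C$, $c$ | Positive constants, independent of $\mu$ and $i$, that may change from line to line |

### A. Asynchronous multitask diffusion adaptation

A network has $N$ nodes, partitioned into $Q$ clusters. Node $k$ observes $d_k(i)=x_k^\top(i)w^\star_{q(k)}+z_k(i)$, where $w_q^\star\in\mathbb R^L$ and $L\ge2$.

**Assumption 1 (Co-regularizer).** The function $f:\mathbb R^L\to\mathbb R$ is convex and even, tends to infinity with $\|z\|$, and satisfies $f(z)\le C(1+\|z\|^2)$.

Let $g(z)$ be the element of least norm in $\partial f(z)$. It is odd and grows at most linearly. We call $f$ *quadratic* if $f(z)=f(0)+\frac12z^\top Dz$ with $D>0$. The strategy is

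$$
\begin{aligned}
\Delta_k(i)&=x_k(i)\big(d_k(i)-x_k^\top(i)w_k(i)\big)-\sum_\ell\rho_{k\ell}(i)\,g\big(w_k(i)-w_\ell(i)\big),\\
w_k(i+1)&=\sum_\ell a_{\ell k}(i)\big(w_\ell(i)+\mu\,m_\ell(i)\Delta_\ell(i)\big).
\end{aligned}\tag{1}
$$

For $f=\frac12\|\cdot\|^2$, this is the strategy of [4], with the regularization strength absorbed into $\rho_{k\ell}$. We stack the iterates into $w(i)$.

**Assumption 2 (Data and asynchronous events).**

- The regressors have zero mean, covariances $R_k>0$, and finite fourth moments. The noises have zero mean and finite variance.
- The multipliers $m_k(i)\ge0$ are bounded and have positive means. The factors $\rho_{k\ell}(i)\ge0$ are bounded and vanish within clusters.
- The matrix $A(i)=[a_{\ell k}(i)]$ is left-stochastic, has a positive diagonal, and vanishes between clusters. Its mean is irreducible on each cluster.
- Regressors, noises, multipliers, factors, and combination matrices are mutually independent and i.i.d. over time. Data at distinct nodes are independent.

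Both assumptions hold throughout. A bar denotes a mean value.

### B. Settling and universality

A network *settles* if there is a vector $w^\circ$ such that, for all small $\mu$ and all initial states,

$$
\mathbb E\|w(i)-w^\circ\|^2\le C(1-c\mu)^i\|w(0)-w^\circ\|^2+C\mu. \tag{2}
$$

This definition allows an arbitrary bias $w^\circ-w^\star$.

Our constructions use a special case of the Bernoulli model of [4]. In an *$\varepsilon$-lossy network*, the factors $\rho_{k\ell}=\rho_{\ell k}$ are deterministic. The multipliers are deterministic and constant on each cluster. Each cluster is a path, in which a node gives weight $1/3$ to each neighbor and the remainder to itself. The only asynchronous events occur along these paths: the message from node $k+1$ to node $k$ is lost independently with probability $\varepsilon$, and its weight then moves to $a_{kk}$. Setting $\varepsilon=0$ gives the *lossless version*.

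A path $y(\cdot)$ is a *$\kappa$-solution* of $\dot y=F(y)$ if

$$
\Big\|y(t')-y(t)-\int_t^{t'}F(y(\tau))\,d\tau\Big\|_\infty\le\kappa\qquad\text{whenever }0\le t'-t\le1.
$$

The same definition applies to forced equations. We consider the fields

$$
F(y)=-y+G(y),\qquad G:\mathbb R^n\to[-\Gamma,\Gamma]^n\text{ continuous}. \tag{3}
$$

Every continuous field on a compact set extends to one of this form.

Let $\mathcal R$ be either the set of all positive-definite matrices or a singleton $\{R\}$. The pair $(f,\mathcal R)$ is *universal* if the following holds for every $\varepsilon\in(0,1)$, every field (3), and every $\kappa>0$. There are an $\varepsilon$-lossy network with covariances in $\mathcal R$, a unit vector $v$, and nodes $k_1,\dots,k_n$, with readouts $y_j(t)=v^\top w_{k_j}(\lfloor t/\mu\rfloor)$. Each $y_0\in[-\Gamma,\Gamma]^n$ is the readout of an initial state from which

$$
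\lim_{\mu\to0}\mathbb P\{y\text{ is a }\kappa\text{-solution of }\dot y=F(y)\text{ on }[0,T]\}=1\quad\text{for every }T. \tag{4}
$$

The network and the initial state do not depend on $T$ or $\mu$.

## III. Behavior of multitask diffusion over asynchronous networks

### A. Mean behavior analysis

Let $\pi>0$ satisfy $\bar A\pi=\pi$ and sum to one on each cluster. Define the centroids $X_q=\sum_{k\in\mathcal C_q}\pi_kw_k$ and the disagreements $\delta_k=w_k-X_{q(k)}$. From (1),

$$
X_q(i+1)-X_q(i)=\sum_{k\in\mathcal C_q}[A(i)\pi]_k\big(\delta_k(i)+\mu m_k(i)\Delta_k(i)\big)=\mu h_q(w(i))+\omega_q(i). \tag{5}
$$

Here $\mathbb E_i\,\omega(i)=0$ and, with $c_{k\ell}=\pi_k\bar m_k\bar\rho_{k\ell}$,

$$
h_q(w)=-\sum_{k\in\mathcal C_q}\Big[\pi_k\bar m_kR_k(w_k-w_q^\star)+\sum_\ell c_{k\ell}\,g(w_k-w_\ell)\Big].
$$

Set $H_q=\sum_{k\in\mathcal C_q}\pi_k\bar m_kR_k$. The *mean dynamics* is the differential inclusion

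$$
\dot X_q=-H_q(X_q-w_q^\star)-\sum_{k\in\mathcal C_q}\sum_\ell c_{k\ell}g_{k\ell},\qquad g_{k\ell}=-g_{\ell k}\in\partial f(X_{q(k)}-X_{q(\ell)}). \tag{6}
$$

The next two lemmas are proved in Appendix A by standard stochastic-approximation arguments.

**Lemma 1 (Averaging).** Fix $T,\kappa>0$. Suppose that $X(0)$ lies in a fixed bounded set and $\|\delta(0)\|\le\sqrt\mu$. The following events have probability tending to one as $\mu\to0$, uniformly in the initial state:

- $X(\lfloor t/\mu\rfloor)$ stays within $\kappa$ of some solution of (6) on $[0,T]$;
- $\|\delta(i)\|\le\kappa$ for $i\le T/\mu$, and $\|\delta(\lfloor T/\mu\rfloor)\|\le\sqrt\mu$.

**Lemma 2 (Drift).** Let $V$ have a Lipschitz gradient and satisfy $c\|X-X^\circ\|^2\le V(X)\le C\|X-X^\circ\|^2$. Suppose that, for some $b\ge0$,

$$
\nabla V(X)^\top h(w)\le-c\|X-X^\circ\|^2+C(1+\|w\|)\|\delta\|+b. \tag{7}
$$

Then (2) holds with $w_k^\circ=X^\circ_{q(k)}$ and with $C(\mu+b)$ in place of $C\mu$. Moreover, $\limsup_i\mathbb E\|\delta(i)\|^2\le C\mu^2$.

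If $f$ is Lipschitz, then $g$ is bounded, and $V=\|X\|^2$ satisfies (7) for some $b$. Every network then obeys, for small $\mu$,

$$
\limsup_i\mathbb E\|w(i)\|^2\le C,\qquad\limsup_i\mathbb E\|\delta(i)\|^2\le C\mu^2. \tag{8}
$$

### B. Mean-square convergence

**Theorem 1 (Conditions for settling).** A network settles in each of the following cases.

(a) It is *reciprocal*: there are $\alpha_q>0$ such that $\alpha_{q(k)}c_{k\ell}=\alpha_{q(\ell)}c_{\ell k}$ for all $k,\ell$.

(b) The function $f$ is quadratic.

(c) We have $f(z)=\sum_jf_j(z_j)$ with Lipschitz derivatives $f_j'$, and some vector $\xi>0$ satisfies $[R_k]_{jj}\xi_j>\sum_{l\ne j}|[R_k]_{jl}|\xi_l$ for all $k,j$.

Case (b) with $D=I$ is essentially the stability result of [4]. Case (a) covers the lossless version of every $\varepsilon$-lossy network: take $\alpha_q=|\mathcal C_q|/m_q$, where $m_q$ is the multiplier of cluster $q$.

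*Proof.* We verify (7) with $b=0$.

(a) Put $b_{k\ell}=\alpha_{q(k)}c_{k\ell}$. Let $X^\circ$ minimize

$$
\tfrac12\sum_q\alpha_q(X_q-w_q^\star)^\top H_q(X_q-w_q^\star)+\sum_{k<\ell}b_{k\ell}f(X_{q(k)}-X_{q(\ell)}),
$$

and let $g_{k\ell}^\circ$ be the subgradients in its optimality condition. With $e=X-X^\circ$ and $V=\frac12\sum_q\alpha_q\|e_q\|^2$,

$$
\nabla V^\top h\le-c\|e\|^2+C\|e\|\|\delta\|-\sum_{k<\ell}b_{k\ell}(e_{q(k)}-e_{q(\ell)})^\top\big(g(w_k-w_\ell)-g^\circ_{k\ell}\big).
$$

By monotonicity of $\partial f$, each inner product becomes nonnegative when $\delta_k-\delta_\ell$ is added to its first factor. This changes it by at most $C(1+\|w\|)\|\delta\|$, which gives (7).

In the other two cases, $h(w)=h^0(X)+O(\|\delta\|)$, where $h^0$ is the right-hand side of (6). It suffices to obtain $\nabla V^\top h^0\le-cV$.

(b) The map $h^0$ is affine. Let $u$ be an eigenvector of its linear part, with eigenvalue $\lambda$, and let $q$ maximize $u_q^*Du_q$. By the Cauchy–Schwarz inequality,

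$$
\operatorname{Re}\lambda\,\|u_q\|^2=-u_q^*H_qu_q-\sum_{k\in\mathcal C_q}\sum_\ell c_{k\ell}\operatorname{Re}\big[u_q^*D(u_q-u_{q(\ell)})\big]<0.
$$

The linear part is therefore Hurwitz, and Lyapunov's equation supplies a quadratic $V$.

(c) Divide coordinate $j$ by $\xi_j$. Then $h^0(X)-h^0(X')=-(H+\Lambda)(X-X')$, where $H$ has a positive diagonal and is strictly diagonally dominant by rows. The matrix $\Lambda$ is formed from difference quotients of the $f_j'$. It is uniformly bounded, with zero row sums and nonpositive off-diagonal entries.

For a small fixed $\tau>0$, the map $X\mapsto X+\tau h^0(X)$ thus contracts the maximum norm by a factor $\vartheta<1$. Let $X^\circ$ be its fixed point. Choose $p\ge2$ with $(QL)^{1/p}\vartheta<1$, and set $V=\|X-X^\circ\|_p^2$. By convexity, $\tau\nabla V^\top h^0\le V(X+\tau h^0)-V(X)\le-cV$. ∎

### C. Functions computed by clusters

A *gate* with inputs $u_1,\dots,u_r\in\mathbb R^L$ returns the minimizer of

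$$
\tfrac12w^\top Hw-b^\top w+\sum_a\rho_af(w-u_a), \tag{9}
$$

where $\rho_a\ge0$ and $H$ is a positive multiple of a member of $\mathcal R$. This is the resting point of a cluster whose neighbors are frozen. It depends continuously on the inputs. A *circuit* is a finite acyclic composition of gates.

Fix a unit vector $v$ and a cube $\mathcal K=[-K,K]^n$. Feed circuits with the inputs $s_1v,\dots,s_nv$, where $s\in\mathcal K$.

- A *signal* is a uniform limit on $\mathcal K$ of inputs or gate outputs. Constants are signals.
- A *potential* $\Psi(w,s)$ is a locally uniform limit of functions (9), with signals $u_a(s)$ as inputs and an arbitrary continuous function of $s$ added.

Potentials are convex in $w$ and form a closed convex cone. In their approximants, the $u_a$ may be taken to be actual inputs or gate outputs.

**Lemma 3 (Penalization).** Let $\Psi$ and $P\ge0$ be potentials. Suppose that $\Psi(\cdot,s)$ has a unique minimizer $W(s)$ on $\{P(\cdot,s)=0\}$, and that $W$ is continuous. Then $W$ is a signal.

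*Proof.* Fix $r>0$. On the compact set $\{(w,s):\|w-W(s)\|=r\}$, the difference $\Psi(w,s)-\Psi(W(s),s)$ is positive wherever $P$ vanishes. For large $M$, the corresponding difference for $\Psi+MP$ is therefore positive on the whole set. The same holds for a close enough approximant (9). By convexity, the output of that gate is within $r$ of $W(s)$. ∎

Call a direction $e$ *confinable* if, for each bounded segment of $\mathbb Re$, there is a function

$$
P(w)=\tfrac12w^\top H_0w+\sum_a\rho_af(w-p_a)+\text{const}\ \ge0 \tag{10}
$$

whose zero set contains the segment and lies in $\mathbb Re$. Here the sum is finite, $\rho_a\ge0$, the $p_a$ are constants, and $H_0$ is a limit of positive multiples of members of $\mathcal R$. Applying Lemma 3 to translates of $P$ gives the following rule.

**Line rule.** Let $e$ be confinable and $\Psi$ a potential. If $t\mapsto\Psi(p+te,s)$ has a unique minimizer $t(s)$, continuous in $s$, then $p+t(s)e$ is a signal.

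**Property (S).** There are a confinable unit vector $v$, a subspace $\Pi\ni v$, and numbers $\lambda_1>1$, $\lambda_2\in(0,1)$, $\lambda_3<0$ such that:

1. for some $z_*\in\Pi$, the function $t\mapsto f(z_*+tv)$ is not a polynomial of degree at most two;
2. for every cube, if $\sigma v$ is a signal, then so is $\lambda_j\sigma v+z$ for $j=1,2,3$ and all $z\in\Pi$.

**Lemma 4 (Approximation).** Under Property (S), $\sigma v+z$ is a signal for every continuous $\sigma:\mathcal K\to\mathbb R$ and every $z\in\Pi$.

*Proof.* Let $\mathcal A$ be the closed set of functions $\sigma$ for which $\sigma v$ is a signal. Let $\mathcal S$ be the multiplicative semigroup generated by the $\lambda_j$. It contains arbitrarily large positive numbers, and numbers of both signs arbitrarily close to zero.

Let $\phi$ be the convolution of $t\mapsto f(z_*+tv)$ with the standard Gaussian density $\varphi$. It is smooth and coercive, and $\phi''>0$. It is not quadratic, because Gaussian convolution is injective on functions of polynomial growth and maps the quadratic polynomials onto themselves.

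Let $\sigma'=\lambda\sigma+a$, with $\sigma\in\mathcal A$, $\lambda\in\mathcal S$, and $a\in\mathbb R$. Riemann sums show that

$$
\int f\big(w+z_*-(\sigma'+\tau)v\big)\varphi(\tau)\,d\tau \tag{11}
$$

is a potential. Its value at $w=tv$ is $\phi(t-\sigma')$.

Take finitely many such functions $\sigma'_j$, weights $\rho_j\ge0$, and a positive $\lambda\in\mathcal S$. By the line rule, the minimizer $t_\lambda$ of $\frac\lambda2t^2-bt+\sum_j\rho_j\phi(t-\sigma'_j)$ belongs to $\mathcal A$. So does $\lambda t_\lambda=b-\sum_j\rho_j\phi'(t_\lambda-\sigma_j')$. As $\lambda\to\infty$, $t_\lambda\to0$ uniformly. Hence, with $\chi(t)=-\phi'(-t)$,

$$
b+\sum_j\rho_j\chi(\sigma'_j)\in\mathcal A. \tag{12}
$$

Given $\sigma_j\in\mathcal A$ and nonzero reals $a_j$, take $\sigma_j'=\lambda_j'\sigma_j$, where $\lambda'_j\in\mathcal S$ tends to zero with the sign of $a_j$. Set $\rho_j=a_j/(\lambda_j'\chi'(0))$ and $b=-\sum_j\rho_j\chi(0)$. Then (12) converges to $\sum_ja_j\sigma_j$. Thus $\mathcal A$ is a vector space that contains the constants and is closed under $\sigma\mapsto\chi(\sigma)$.

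Choose $a$ with $\chi''(a)\ne0$. As $\tau\to0$,

$$
\tau^{-2}\big[\chi(a+\tau\sigma)+\chi(a-\tau\sigma)-2\chi(a)\big]\to\chi''(a)\sigma^2
$$

uniformly. Hence $\mathcal A$ is a closed algebra. It contains the coordinates $s_j$, so it contains all continuous functions by the Stone–Weierstrass theorem. Applying (S) to $\sigma/\lambda_1$ supplies the translations. ∎

The next two lemmas establish Property (S). They are proved in Appendix B.

**Lemma 5 (Amplification in a plane).** Suppose that all directions of a two-dimensional subspace $\Pi$ are confinable, and that $f|_\Pi$ is not a quadratic polynomial. Then (S) holds.

To describe sparsity, partition the coordinates into blocks $z_{(b)}$. For $\nu\ge0$, set

$$
f(z)=\sum_b\psi_\nu(\|z_{(b)}\|),\qquad\psi_\nu(r)=\begin{cases}r^2/(2\nu),&r<\nu,\\ r-\nu/2,&r\ge\nu.\end{cases} \tag{13}
$$

For $\nu=0$, this is the group norm, or the $\ell_1$-norm if all blocks are singletons. For $\nu>0$, it is the Huber smoothing. Given $R>0$, let $B_{jl}=-R_{jl}/R_{jj}$ for $l\ne j$, and $B_{jj}=0$. Write $\theta(R)$ for the spectral radius of the entrywise absolute value $|B|$.

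**Lemma 6 (Amplification by correlated regressors).** Let $f$ be given by (13), and let $\mathcal R=\{R\}$. Every direction supported in one block is confinable. If all blocks are singletons and $\theta(R)>1$, then (S) holds.

### D. Transient behavior analysis

We now place a circuit in a feedback loop. Rare losses give the two ends of a long cluster very different weights $\pi_k$. A symmetric link can then act almost entirely in one direction, as the inputs of a gate must.

**Lemma 7 (Closing the loop).** Assume (S). Fix $\varepsilon\in(0,1)$, a field (3), and $\kappa\in(0,1)$. There are an $\varepsilon$-lossy network with covariances in $\mathcal R$, a bounded open set $\mathcal O$ of centroid states, and a number $K$ independent of $\kappa$, with the properties below. Here $y_j=v^\top X_j$ for $j\le n$, and arbitrary measurable forces $p_j(t)$ with $\|p_j\|\le1$ may be added to the first $n$ equations of (6).

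(i) Every $y_0\in[-\Gamma,\Gamma]^n$ is attained in $\mathcal O$.

(ii) Along every solution starting in $\mathcal O$, we have $|y_j|\le K$ and $\|X_j\|\le K+1$ for $j\le n$. Moreover, $y$ is a $\kappa$-solution of $\dot y_j=F_j(y)+v^\top p_j$.

(iii) If $f$ is Lipschitz, there is a compact set $\mathcal O'\subset\mathcal O$ in which every solution eventually remains. The time needed is bounded on bounded sets of initial states.

The proof is in Appendix C.

**Theorem 2 (Dichotomy).** Let $L\ge2$, let $f$ satisfy Assumption 1, and let $\mathcal R$ contain all positive-definite matrices.

(a) If $f$ is quadratic, every network settles.

(b) Otherwise, $(f,\mathcal R)$ is universal. In particular, for every $\varepsilon\in(0,1)$, some $\varepsilon$-lossy network fails to settle although its lossless version settles.

*Proof.* Part (a) is Theorem 1(b).

If $f$ were quadratic on every two-dimensional subspace, then $f-f(0)$ would satisfy the parallelogram law, and $f$ would be quadratic. In case (b), there is therefore a plane $\Pi$ on which $f$ is not quadratic. Every unit vector $e$ is confinable, with $H_0=I-ee^\top$ in (10). Lemma 5 gives (S).

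Apply Lemma 7 with a smaller $\kappa$, and start in $\mathcal O$ with $\delta(0)=0$. By Lemma 1, with probability tending to one, the iterates are arbitrarily close to a solution of (6) that starts in $\mathcal O$. Since $F$ is uniformly continuous on bounded sets, (4) follows.

Finally, take $n=1$ and $G(y)=\max(-2,\min(2,4y))$. Then $F(y)=\pm2-y$ within distance $3/2$ of $\pm2$. For small $\kappa$, the $\kappa$-solutions starting at $2$ or $-2$ stay within distance one of their starting points. Letting $\mu\to0$ and then $T\to\infty$ for these two initial states contradicts (2). ∎

**Theorem 3 (Sparsity and block sparsity).** Let $f$ be given by (13), and let all nodes have the same covariance $R>0$.

(a) If some block has at least two coordinates, then $(f,\{R\})$ is universal. This includes $R=I$.

(b) If all blocks are singletons and $\theta(R)>1$, then $(f,\{R\})$ is universal.

(c) If all blocks are singletons, $\theta(R)<1$, and $\nu>0$, then every network settles.

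*Proof.* In case (a), take a plane inside a block. Its directions are confinable by Lemma 6, and $f$ is not quadratic on it, so Lemma 5 gives (S). In case (b), Lemma 6 gives (S). Universality follows as in Theorem 2. In case (c), apply Theorem 1(c) with $\xi=(I-|B|)^{-1}\mathbf 1$. ∎

For example, let $R_{jl}=a^{|j-l|}$ with $0<|a|<1$. Row sums and the Rayleigh quotient at $\mathbf 1$ show that $\theta(R)$ tends to $2|a|/(1-|a|)$ from below as $L\to\infty$. The smoothed $\ell_1$-norm therefore settles on all networks, for all filter lengths, exactly when $|a|\le1/3$.

### E. Steady-state behavior analysis

Universality concerns horizons $T/\mu$. It leaves open the possibility that, over much longer times, the iterates become trapped near one equilibrium. For Lipschitz co-regularizers, we can prevent this.

**Theorem 4 (Steady-state network performance).** Let $f$ be Lipschitz, and let $(f,\mathcal R)$ be as in Theorem 2(b), 3(a), or 3(b). For every $\varepsilon\in(0,1)$, there is an $\varepsilon$-lossy network with covariances in $\mathcal R$ such that

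$$
\limsup_{i\to\infty}\mathbb E\|w(i)-w^\circ\|^2\ge\tfrac12 \tag{14}
$$

for all sufficiently small $\mu$, every initial state, and every vector $w^\circ$. Its data are bounded, except for Gaussian measurement noise at one node. Its lossless version settles.

*Proof.* We build an oscillator and attach one very noisy node to it. This node can push the oscillator away from its center, but is too weak to pull it back.

*Step 1: the oscillator.* Take $n=2$, and let $J$ be the rotation by $\pi/2$. Set

$$
F(y)=\min\big(1,\|y\|^{-1}-1\big)\,y+b(\|y\|)Jy,
$$

where $0\le b\le1$ is Lipschitz, is supported in $(1/2,2)$, and equals one on $[3/4,5/4]$. This field has the form (3), and $F(y)=y$ for $\|y\|\le1/2$. The unit circle is a cycle of period $2\pi$ that attracts every nonzero point.

Let $K$ be as in Lemma 7. Gronwall's inequality, applied on successive windows of fixed length, gives $\gamma\in(0,1)$ and $T_0$ such that every $2\gamma$-solution with $1/4\le\|y(0)\|\le2K$ satisfies

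$$
\|y(t)\|\ge\tfrac34,\qquad\|y(t+\pi)-y(t)\|\ge\tfrac74\qquad(t\ge T_0). \tag{15}
$$

Let $L_f$ be the Lipschitz constant of $f$. Choose $c_f>0$ with $f(z)-f(0)\ge c_f\|z\|$ for large $\|z\|$. Put $\gamma'=\gamma c_f/(2L_f)$, and choose $T_1$ with $\gamma'(e^{T_1}-1)\ge1$.

Since $F_1(y)=y_1$ near the origin, we can fix $\kappa\le\gamma$ so small that the following *escape property* holds. If $y_1(0)\ge-\kappa$ and $p(t)\ge\gamma'$, then every $2\kappa$-solution of $\dot y=F(y)+(p(t),0)$ reaches $\|y\|\ge1/4$ by time $T_1$. The same holds with the signs reversed.

Apply Lemma 7 with this $\kappa$, and call the resulting network the *core*. Give its nodes bounded data with the prescribed covariances.

*Step 2: the noisy node.* Add a singleton cluster with iterate $\zeta$ and task $\zeta^\star=0$. Give it bounded regressors of covariance $R\in\mathcal R$, and Gaussian noise of variance $\sigma^2$. Link it symmetrically to cluster 1, with the weight for which it exerts a force

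$$
p_1\in-(\gamma/L_f)\,\partial f(X_1-\zeta).
$$

Thus $\|p_1\|\le\gamma$ for every $\zeta$. In the mean dynamics, $\zeta$ eventually stays within a distance $Z$ of $\zeta^\star$, where $Z$ does not depend on the task or the multiplier of this node.

We will compare with the tasks $\zeta^\star=\pm Sv$. Suppose that $\|\zeta-Sv\|\le Z$ and $\|X_1\|\le K+1$. Then $z=X_1-\zeta=-Sv+O(1)$, and every $\xi\in\partial f(z)$ satisfies $\xi^\top z\ge f(z)-f(0)$. For large $S$, this gives $v^\top p_1\ge\gamma'$. Fix such an $S$. Then make the multiplier of the node so large that, from $\|\zeta(0)\|\le Z+2$, the ball of radius $Z$ about $\pm Sv$ is reached within time $\kappa/2$.

Choose a compact set $\mathcal O''\subset\mathcal O$ with $\mathcal O'$ in its interior. Among the states with core centroids in $\mathcal O''$ and $\|\delta\|\le\sqrt\mu$, define

$$
\mathcal U=\{\|\zeta\|\le Z+1\},\qquad\mathcal V=\{\|y\|\ge1/2\},
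$$

where $y$ is computed from the centroids. The set $\mathcal V$ places no restriction on $\zeta$. Fix $T\ge T_0+T_1$ so large that all solutions from $\mathcal O$ are in $\mathcal O'$ at time $T$. Put $I=\lfloor T/\mu\rfloor$. None of these choices depends on $\sigma$.

For fixed $\sigma$, combining (8), Markov's inequality, Lemma 1, and Lemma 7(iii) gives

$$
\liminf_i\mathbb P\{w(i)\in\mathcal U\}=1-o(1)\quad\text{as }\mu\to0, \tag{16}
$$

uniformly in the initial state.

*Step 3: entering $\mathcal V$.* Start in $\mathcal U$. Let $\mathbb Q$ be the law of the data and failures over $I$ iterations when $\zeta^\star=\pm Sv$, with the sign of $y_1(0)$. The escape property, (15), and Lemma 1 show that the event $E=\{w(I)\in\mathcal V\}$ has $\mathbb Q(E)\ge1/2$ for small $\mu$.

The iterates are the same function of the data and failures under $\mathbb Q$ and $\mathbb P$. The Kullback–Leibler divergence of $\mathbb Q$ from $\mathbb P$ is $IS^2v^\top Rv/(2\sigma^2)$. By the data-processing inequality, it is at least $\mathbb Q(E)\log(1/\mathbb P(E))-\log2$. Therefore

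$$
\mathbb P(E)\ge p_{\rm in}:=\tfrac14e^{-C_1/(\sigma^2\mu)},\qquad C_1=TS^2v^\top Rv.
$$

*Step 4: leaving $\mathcal V$.* Start in $\mathcal V$, and consider the core alone over the horizon $(T+\pi)/\mu$. It feels $\zeta$ only through a bounded force, so the constants in this step do not depend on $\sigma$.

Along a path of $N_0$ nodes, messages from $k$ to $k+1$ never fail, and $a_{kk}\ge1/3$. Every product of $N_0$ combination matrices thus gives each node a weight of at least $3^{-N_0}$ on the first node. The combination steps therefore contract the disagreement for every realization. Until the core leaves a fixed large ball, the core components of (5) satisfy

$$
\|\delta(i)\|+\|\omega(i)\|\le C(\vartheta^i\sqrt\mu+\mu),\qquad\vartheta<1.
$$

The squares of these bounds sum to $O(\mu)$. By the maximal Azuma–Hoeffding inequality, the stopped partial sums of $\omega$ stay below any fixed threshold, except with probability at most $p_{\rm out}=Ce^{-c_0/\mu}$.

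Outside this event, Gronwall's inequality shows that the ball is not left. The deterministic part of the proof of Lemma 1 then applies to the core, with the ball $\|p_1\|\le\gamma$ added to (6). Choose the threshold small enough. Lemma 7 and (15) then give $w(I)\in\mathcal V$ and $\|w(I')-w(I)\|\ge3/2$, where $I'=\lfloor(T+\pi)/\mu\rfloor$.

*Step 5: comparison.* Fix $\sigma^2>C_1/c_0$, so that $p_{\rm out}/p_{\rm in}\to0$ as $\mu\to0$. With $P_i=\mathbb P\{w(i)\in\mathcal V\}$, the Markov property gives

$$
P_{i+I}\ge(1-p_{\rm out})P_i+p_{\rm in}\big(\mathbb P\{w(i)\in\mathcal U\}-P_i\big).
$$

By (16), $\liminf_iP_i\ge(1-o(1))\,p_{\rm in}/(p_{\rm in}+p_{\rm out})=1-o(1)$. Step 4 now shows that, for all large $i$,

$$
\mathbb E\|w(i+I)-w^\circ\|^2+\mathbb E\|w(i+I')-w^\circ\|^2\ge\tfrac12\mathbb E\|w(i+I')-w(i+I)\|^2\ge\tfrac98-o(1).
$$

This proves (14). The lossless version settles by Theorem 1(a). ∎

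## IV. Illustrative example

Loss of convergence does not require a large network. Take $L=2$ and $f=\|\cdot\|_1$. Place $N$ singleton clusters on a ring, with $N$ a multiple of four and with unit multipliers and factors. Node $k$ always hears node $k-1$, and hears node $k+1$ with probability $r$.

Let the points $p_k$ run cyclically through the corners of the unit square. Consecutive points $p_k,p_{k+1}$ share one coordinate $j(k)$, which alternates with $k$. In the coordinate order $(j(k-1),j(k))$, set

$$
R_k=\begin{bmatrix}b&-a\chi_k\\-a\chi_k&1\end{bmatrix},\qquad a>0,\quad b>a^2,
$$

where $\chi_1=-1$ and $\chi_k=1$ otherwise. Choose the tasks so that $p$ is an equilibrium of (6) with zero subgradients in the shared coordinates.

Near $p$, the gap $e$ in a shared coordinate obeys $\dot e\in-(1+r)\partial|e|+O(\|X-p\|)$. A zero gap therefore stays zero. Let $s_k$ be the common displacement of nodes $k$ and $k+1$ in coordinate $j(k)$. Adding the equation of node $k$ to $r$ times that of node $k+1$ eliminates the subgradient:

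$$
(1+r)\dot s_k=-(1+rb)s_k+a\chi_ks_{k-1}+ra\chi_{k+1}s_{k+1}.
$$

The eigenvalues of the signed cyclic shift are the $N$th roots of $-1$. A growing oscillation thus exists whenever

$$
a(1+r)\cos(\pi/N)>1+rb. \tag{17}
$$

The network then cannot settle. By Lemma 1, starting at $p$ would force $w^\circ=p$ in (2), and starting on the growing mode would contradict (2).

Condition (17) holds for $N=8$, $a=2$, $b=5$, and $r=1/4$. With $a=r^{-1/2}$ and $b$ close to $a^2$, it holds whenever $(1-r)/(1+r)>\sin(\pi/N)$. For $N\ge8$, a loss probability of $2\pi/N$ is therefore enough. With $r=1$, each of these networks settles by Theorem 1(a).

## V. Conclusion and perspectives

Within the class of Assumption 1, convergence of (1) on all asynchronous networks singles out the quadratic co-regularizers. Other co-regularizers need an additional condition, such as reciprocity or, for the smoothed $\ell_1$-norm, diagonal dominance. A symmetric design remains reciprocal if links fail in both directions together and the nodes of each cluster have equal mean step-sizes. A small failure probability does not by itself suffice.

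Several questions remain. Theorem 3 does not cover $\theta(R)=1$, nor the unsmoothed $\ell_1$-norm when $\theta(R)<1$. Theorem 4 is restricted to Lipschitz co-regularizers. It would also be useful to know the largest loss probability that a network of given size and conditioning can tolerate.

## Appendix A. Proofs of Lemmas 1 and 2

A combination step never increases the spread of a coordinate within a cluster. The diagonals are positive and the mean matrix is irreducible on each cluster. Hence a product of a fixed number of combination matrices is, with positive probability, entrywise positive on every cluster. Such a product strictly contracts the spreads.

When $\mu=0$, the disagreement $\delta^0(i)$ started from $\delta$ therefore decays geometrically in mean square. The quadratic form $W(\delta)=\sum_{i\ge0}\mathbb E\|\delta^0(i)\|^2$ is comparable to $\|\delta\|^2$, and one such step decreases its expectation by $\|\delta\|^2$. Since $\mathbb E_i\|\Delta_k(i)\|^2\le C(1+\|w(i)\|^2)$, Young's inequality gives

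$$
\mathbb E_iW(\delta(i+1))\le(1-c)W(\delta(i))+C\mu^2(1+\|w(i)\|^2). \tag{18}
$$

For any $V$ with a Lipschitz gradient, (5) gives, with the right-hand side evaluated at time $i$,

$$
\mathbb E_iV(X(i+1))\le V+\mu\nabla V^\top h+C\|\delta\|^2+C\mu^2(1+\|w\|^2). \tag{19}
$$

*Proof of Lemma 2.* Insert (7) into (19), and use $\mu(1+\|w\|)\|\delta\|\le\mu^2(1+\|w\|)^2+\|\delta\|^2$. Let $U$ be $V$ plus a large multiple of $W$. Then $\|w\|^2\le C(1+U)$ and, for small $\mu$,

$$
\mathbb EU(i+1)\le(1-c\mu)\mathbb EU(i)+C\mu^2+\mu b.
$$

Since $U$ is comparable to $\|w-w^\circ\|^2$, iteration proves the first claim. The second follows from (18). ∎

*Proof of Lemma 1.* With $V=\|X\|^2$, the same calculation gives $\mathbb EU(i+1)\le(1+C\mu)\mathbb EU(i)+C\mu$. Thus $\mathbb E\|w(i)\|^2\le C$ for $i\le T/\mu$, and (18) yields

$$
\mathbb E\|\delta(i)\|^2+\mathbb E\|\omega(i)\|^2\le C(1-c)^i\mu+C\mu^2.
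$$

These bounds sum to $O(\mu)$. By Markov's and Doob's inequalities, the claims about $\delta$ hold, and the partial sums of $\omega$ tend uniformly to zero in probability.

The rest is deterministic. Consider realizations along which $\mu$, $\max_i\|\delta(i)\|$, and the largest partial sum of $\omega$ tend to zero. Gronwall's inequality bounds the iterates. The paths $X(0)+\int_0^th(w(\lfloor\tau/\mu\rfloor))\,d\tau$ are uniformly Lipschitz, and they differ from $X(\lfloor t/\mu\rfloor)$ by $o(1)$. Their position–velocity pairs approach the graph of the right-hand side of (6).

That right-hand side is upper semicontinuous, with compact convex values. For such maps, uniform limits of approximate solutions of this kind are solutions [18, Sec. 1.4]. The Arzelà–Ascoli theorem completes the proof. ∎

## Appendix B. Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* Steps 1–3 hold for any input direction $v$, which we choose in Step 4.

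*Step 1: translations.* Call $t_0$ *exposed* for a convex function $\phi$ on $\mathbb R$ if it is the unique minimizer of $\phi(t)-bt$ for some $b$. Only countably many slopes $b$ give several minimizers. It follows that $\phi$ is affine on every open interval without exposed points.

For a nonzero $e\in\Pi$, let $E_e$ be the set of $z\in\Pi$ such that $0$ is exposed for $t\mapsto f(z+te)$. This set is symmetric because $f$ is even. It meets every line of $\Pi$ parallel to $e$ because $f$ is coercive.

Suppose that $p+\sigma e$ is a signal and that $z\in E_e$, with slope $b$. Minimize $f(w-p-\sigma e)-b\,e^\top w/\|e\|^2$ on the line $p+z+\mathbb Re$. The line rule shows that $p+z+\sigma e$ is a signal. We may therefore translate by any element of the closed group $\mathcal G_e$ generated by $E_e$. Call $e$ *good* if $\mathcal G_e=\Pi$.

We claim that at most two directions are not good. Suppose that $e$ is not good. Since $\mathcal G_e+\mathbb Re=\Pi$, the classification of closed subgroups of the plane gives $\mathcal G_e=\mathcal L+\mathbb Za$. Here $\mathcal L$ is a line not containing $e$, and $a$ may be zero.

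On each component of the complement of $\mathcal G_e$, the function $f$ is affine along $e$. Its distributional Hessian is positive semidefinite, so it annihilates $e$ there. Thus $\partial_ef$ is constant on each component, and

$$
f(x+te)=f_1(x)+f_2(t),\qquad x\in\mathcal L,
$$

with $f_1,f_2$ convex and coercive. Let $x_0$ and $t_0$ be exposed for $f_1$ and $f_2$. A point exposed for one convex summand is exposed for the sum. If $e'$ is parallel to neither $e$ nor $\mathcal L$, then $E_{e'}$ thus contains the nonparallel lines $x_0+\mathbb Re$ and $\mathcal L+t_0e$. Hence $e'$ is good, which proves the claim.

*Step 2: two metrics.* Let $\tilde f$ be the convolution of $f|_\Pi$ with the standard Gaussian density on $\Pi$. It is smooth and not quadratic. Its Hessian is positive definite everywhere, since $f$ is not affine along any line.

These Hessians are not all proportional. Otherwise, in suitable linear coordinates, $\tilde f_{12}=0$ and $\tilde f_{11}=\tilde f_{22}$, which forces all third derivatives to vanish. Fix two nonproportional Hessians $D_1,D_2$, and write $\|e\|_D^2=e^\top De$.

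*Step 3: rotations.* Let $D=\nabla^2\tilde f(z_0)$. We claim that if $e$ is good, $\sigma e$ is a signal, and $e'\in\Pi$ satisfies $\|e'\|_D=\|e\|_D$, then $\sigma e'$ is a signal.

By Step 1 and Riemann sums, there is a potential whose restriction to $\Pi$ is

$$
\tilde f(z_0+w-\sigma e)-\nabla\tilde f(z_0)^\top w.
$$

First let $e'$ be close to $e$, and put $w=te'$. The derivative in $t$ at $t=\sigma$ is

$$
\sigma\,e'^\top D(e'-e)+O(\|e'-e\|^2)=O(\|e'-e\|^2),
$$

because $e'^\top D(e'-e)=\frac12\|e'-e\|_D^2$. The second derivative is bounded below near $t=\sigma$. The line rule thus gives a signal $\sigma'e'$ with $\sigma'=\sigma+O(\|e'-e\|^2)$, uniformly for bounded $\sigma$.

For general $e'$, travel along the $D$-ellipse in $M$ steps of length $O(1/M)$, using good intermediate directions. The total error is $O(1/M)$. Letting $M\to\infty$ proves the claim.

*Step 4: amplification.* Choose a good unit vector $v\in\Pi$ such that $\partial_v^3\tilde f\not\equiv0$ and the ratio $\|v\|_{D_2}/\|v\|_{D_1}$ is neither maximal nor minimal. Only finitely many directions are excluded. The condition on the third derivative gives the first part of (S).

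Rotate $\sigma v$ along the $D_1$-ellipse to $\sigma e$, with $e$ good. Then rotate back to the direction of $v$ along the $D_2$-ellipse. The result is $\lambda\sigma v$, where $\lambda=\|e\|_{D_2}/\|v\|_{D_2}$. By the choice of $v$, values both above and below one are available. Rotation from $v$ to $-v$ gives $\lambda_3=-1$, and Step 1 supplies the translations. ∎

*Proof of Lemma 6.* Let the unit vector $e$ be supported in one block, and let $S>\nu$. By the triangle inequality and $\psi_\nu(r)\ge r-\nu/2$, the function

$$
f(w-Se)+f(w+Se)-2S+\nu
$$

is nonnegative. It vanishes exactly on $\{te:|t|\le S-\nu\}$. Hence $e$ is confinable.

Now let all blocks be singletons, and let $e_j$ be the coordinate vectors. If $\sigma e_l$ is a signal, the line rule shows that $u=\sigma e_l+S\sum_{j\ne l}e_j$ is one too. For bounded $w$ and large $S$, $f(w-u)$ differs from $\psi_\nu(|w_l-\sigma|)$ by an affine function of $w$. Thus $\psi_\nu(|w_l-\sigma|)$ is a potential.

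Given signals $\sigma_le_l$ for $l\ne j$, apply Lemma 3 with

$$
P=\sum_{l\ne j}\psi_\nu(|w_l-\sigma_l|),\qquad\Psi=\tfrac12w^\top Rw-aR_{jj}w_j.
$$

Call the resulting signal $W$. Minimizing $f(w-W)$ on $\mathbb Re_j$ gives the signal

$$
\Big(a+\sum_{l\ne j}B_{jl}\sigma_l\Big)e_j,\qquad a\in\mathbb R\text{ arbitrary}. \tag{20}
$$

The zero pattern of $B$ is symmetric. Choose a connected component of its graph on which $|B|$ has spectral radius $\theta=\theta(R)>1$. Assume that it contains index 1, and take $v=e_1$ and $\Pi=\mathbb Re_1$. By (20), the product of the entries of $B$ along any closed walk through 1 is an admissible factor in (S). A walk of length two gives $\lambda_2=R_{1l}^2/(R_{11}R_{ll})\in(0,1)$.

Suppose that all these products were positive. A diagonal similarity with entries $\pm1$ would then turn $B$ into $|B|$ on the component. This would make $1-\theta<0$ an eigenvalue of $\operatorname{diag}(R)^{-1}R$, contradicting $R>0$. Hence some $\lambda_3<0$ is admissible.

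From $\sigma e_1$, we can consequently produce signals $a_j^+\sigma e_j$ and $-a_j^-\sigma e_j$, with $a_j^\pm>0$, at every index of the component. Apply (20), choosing the sign of each input so that all terms agree in sign. Both new amplitudes at $j$ are at least $\sum_l|B_{jl}|\min(a_l^+,a_l^-)$. Comparison with the positive Perron vector of $|B|$ on the component shows that $t$ repetitions give amplitudes of at least $c\theta^t$. This yields $\lambda_1>1$. Finally, $f$ is not quadratic on $\mathbb Re_1$. ∎

## Appendix C. Proof of Lemma 7

The construction has $n$ slow units with states $X_j=y_jv+X_j^\perp$, where $v^\top X_j^\perp=0$. They drive a circuit whose gates have states $u$. Let $U=U(X_1,\dots,X_n)$ be the exact gate outputs. This map is defined and continuous on all of $\mathbb R^{nL}$.

*Step 1: the circuit.* Let $\phi$ be as in the proof of Lemma 4. The range of $\phi'$ is an open interval containing zero. Fix $\rho>0$ such that it contains $[-\Gamma/\rho,\Gamma/\rho]$. Fix a multiple $H$ of a member of $\mathcal R$ with $v^\top Hv=1$. Choose $K\ge\Gamma+3$. If $f$ is $L_f$-Lipschitz, also require

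$$
-\lambda_{\min}(H)a^2+(\rho L_f+2)a+1\le-1\qquad\text{for all }a\ge K-2. \tag{21}
$$

On $\mathcal K=[-K,K]^n$, set $\sigma_j(s)=s_j-(\phi')^{-1}(-G_j(s)/\rho)$. The derivative of $\frac12t^2+\rho\phi(t-\sigma_j(s))$ at $t=s_j$ equals $-F_j(s)$. By Lemma 4 and (11), this function is a locally uniform limit of restrictions to $w=tv$ of functions

$$
\Psi_j(w;u)=\tfrac12w^\top Hw+\sum_a\rho_{ja}f(w-u_a),\qquad\sum_a\rho_{ja}=\rho,
$$

evaluated at $u=U(s_1v,\dots,s_nv)$. The $u_a$ can be taken to be gate outputs, since the Riemann sums can avoid the finitely many translates that coincide with an input.

When convex functions converge to a smooth function, their subgradients converge too, uniformly on compact sets. Fix a close enough approximant. By upper semicontinuity of $\partial f$, there is $r\in(0,1)$ such that

$$
|v^\top\xi+F_j(y)|\le\kappa/4\qquad\text{for all }\xi\in\partial\Psi_j(X_j;u), \tag{22}
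$$

whenever $y\in\mathcal K$, all $\|X_l^\perp\|\le r$, and $\|u-U\|\le r$. Let $C_0$ bound $\|\xi\|+2$ on the larger set where $y\in\mathcal K$, all $\|X_l^\perp\|\le K$, and $\|u-U\|\le1$. Decrease $r$ so that $(C_0+2)r\le\kappa/4$.

*Step 2: confinement.* Take $P$ as in (10), vanishing on $\{tv:|t|\le K+1\}$. Choose $M$ such that

$$
MP(X_j)\ge C_0K+2\qquad\text{if }|y_j|\le K\text{ and }r/4\le\|X_j^\perp\|\le K. \tag{23}
$$

Supply the constants in $P$ by additional gates without inputs. Write $P_u$ for $P$ evaluated with the actual states of these gates. Choose $r'\in(0,r]$ such that $\|u-U\|\le r'$ implies $M|P_u-P|\le r/2$ on the ball of radius $2K$. If $f$ is Lipschitz, require this on all of $\mathbb R^L$. Slow unit $j$ receives the cost $\Psi_j+MP_u$.

*Step 3: the network.* Every unit, slow or gate, now has a cost of the form (9), up to a constant. Assign rate one to the slow units and rate $m\ge1$ to the gates.

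Replace each unit by a path of $N_0\ge2$ nodes. Detailed balance gives $\pi_{k+1}=(1-\varepsilon)\pi_k$ along the path. Hence $\beta=\pi_{N_0}/\pi_1$ tends to zero as $N_0$ grows.

Suppose that the cost of a unit has matrix $\alpha R$, with $R\in\mathcal R$, and linear coefficient $b$. Give its nodes covariance $R$, task $(\alpha R)^{-1}b$, and multiplier $\alpha$ times the rate. For each input of weight $\rho_a$, link the first node of this path to the last node of the input's path. Give this link the symmetric factor $\rho_a/(\alpha\pi_1)$.

In (6), the velocity of each unit is then minus its rate times the sum of a subgradient of its cost and a reaction term. The reaction comes from the links at its last node. It is $O(\beta)$ on bounded sets, and everywhere if $f$ is Lipschitz, with constants independent of $m$ and $N_0$.

*Step 4: the gates track their inputs.* Fix a ball of states, independent of $m$ and $\beta$. There is $r''\in(0,r')$ such that, for large $m$ and small $\beta$, the following hold as long as a solution stays in this ball.

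- If $\|u-U\|\le r''$ initially, then $\|u-U\|<r'$ throughout.
- After one unit of time, $\|u-U\|\le r''/2$, whatever the initial error.

Suppose that the first claim fails along a sequence with $r''\to0$, $m\to\infty$, and $\beta\to0$. Shift a time of violation to zero, and rescale time by $m$. By the compactness argument of Appendix A, a subsequence converges to a solution in which the slow states are constant and the gates follow their subgradient flows without reaction.

This limit is either bounded on $(-\infty,0]$ or starts from $U$. A gate with constant inputs approaches its output exponentially, by strong convexity. In both cases, induction through the acyclic circuit gives $u\equiv U$. This contradicts the violation at time zero. With $r''$ now fixed, the same argument on $(-\infty,0]$ proves the second claim.

We use a ball whose interior contains all states with $y\in\mathcal K$, $\|X_j^\perp\|\le r$, and $\|u-U\|\le r'$. If $f$ is Lipschitz, every unit is a stable linear system with bounded forcing, up to its rate. In that case, we enlarge the ball, independently of $m$ and $\beta$, so that it absorbs all solutions. We then fix $m$ and $N_0$ so that both claims hold and the reaction on each slow unit is at most $\kappa/4$ in the ball.

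*Step 5: the slow units.* Define

$$
\mathcal O=\{|y_j|<K-1\text{ and }\|X_j^\perp\|<r/2\text{ for all }j\le n,\ \ \|u-U\|<r''\}.
$$

Property (i) is immediate.

Suppose that $y\in\mathcal K$, all $\|X_l^\perp\|\le K$, and $\|u-U\|\le r'$. Let $\xi'\in\partial(MP_u)(X_j)$ be the subgradient acting on unit $j$. The subgradient inequality at the two points $(y_j\pm1)v$ gives $\xi'^\top X_j^\perp\ge MP(X_j)+|v^\top\xi'|-r$. Therefore

$$
\frac{d}{dt}\tfrac12\|X_j^\perp\|^2\le C_0\|X_j^\perp\|+r-MP(X_j)-|v^\top\xi'|. \tag{24}
$$

By (23), the right-hand side is at most $-1$ when $\|X_j^\perp\|\ge r/4$.

Start in $\mathcal O$, and stop when $|y_j|=K$, $\|X_j^\perp\|=r$, or $\|u-U\|=r'$. Inequality (24) and Step 4 exclude the last two possibilities. Integrating (24) over an interval of length at most one gives

$$
\int|v^\top\xi'|\,dt\le(C_0+2)r\le\kappa/4.
$$

Together with (22) and the bound on the reaction, this shows that $y$ is a $\kappa$-solution of the forced equation up to the stopping time.

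When $|y_j|\ge K-1$, the forced drift points inward with speed at least one. Thus $|y_j|\le K-1+\kappa<K$, and the solution is never stopped. This proves (ii).

Finally, let $f$ be Lipschitz, and start anywhere. The solution is absorbed by the ball of Step 4, and one time unit later $\|u-U\|\le r''/2$. The subgradient inequality at the origin gives $\xi'^\top X_j\ge-r$. By (21), $\frac12\|X_j\|^2$ then decreases at rate at least one until $\|X_j\|\le K-2$. After that, (24) brings $\|X_j^\perp\|$ down to $r/4$. These three inequalities persist, and they define a compact subset $\mathcal O'$ of $\mathcal O$. All the times involved are bounded on bounded sets of initial states. This proves (iii). ∎
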